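# Asymptotically Sharp Estimates for Full Systems of Components under a Positivity Condition

Claude

*Autonomous unpublished manuscript*

## §1. Introduction

Let $\mu$ be a finite non-negative measure on a measurable space $\Omega$, and let $g_1,\dots,g_n$ $(n\ge2)$ be linearly independent elements of the real space $L^1(\mu)$. Denote their span by $X$ and the norm of $L^1(\mu)$ by $\|\ \|$. Write $\langle h,\nu\rangle=\int h\,d\nu$ and

$$A\nu=(\langle g_1,\nu\rangle,\dots,\langle g_n,\nu\rangle),\qquad z_0=A\mu,\qquad C[\mu]=\{\phi\mu;\ 0\le\phi\le1\}.$$

Measures $\mu_1,\dots,\mu_n\in C[\mu]$ form a *system of components* of $\mu$ if $\det(\langle g_j,\mu_k\rangle)\ne0$. The system is *full* if $\sum\mu_k=\mu$. To a full system belongs the cone

$$D(z_0;\{\mu_k\})=\Big\{\sum_{k=1}^n t_kA\mu_k;\ t_k\ge0\Big\}.$$

Systems of components go back to M. Ohtsuka's work [9] on the conditional Gauss variational problem, in which an energy is minimized under the constraint $A\nu=z$. M. Yamasaki [14; 15] studied the passage from a system of components to a full one. In [14] he obtained continuity and directional derivatives of the minimum value by rescaling the members of a full system. This uses two things: the cone $D(z_0;\{\mu_k\})$ is a neighborhood of $z_0$, and the determinants stay away from zero (condition (D. 2) in [14]). We ask how much is lost by requiring fullness:

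(i) How large a neighborhood of $z_0$ can the cone be made?

(ii) How large can the determinant of a full system be, compared with that of an arbitrary system?

The natural unit for (i) is the symmetric convex body $Z=\{A(\psi\mu);\ |\psi|\le1\}$, since $z_0+Z=2A(C[\mu])$. Put

$$\rho(\{\mu_k\})=\max\{r\ge0;\ z_0+rZ\subset D(z_0;\{\mu_k\})\},$$

and let $\rho(\mu)$ be its supremum over full systems. Let $\Delta(\mu)$ and $\Delta_0(\mu)$ be the suprema of $|\det(\langle g_j,\mu_k\rangle)|$ over all systems and over full systems respectively. We always assume

(H) $X$ contains a non-negative function other than $0$.

This follows from condition (H. 2) of [14], and without it $\rho(\mu)$ has no positive lower bound in terms of $n$ (Remark 2). Taking infima over all $(\Omega,\mu,\{g_k\})$ which satisfy (H), define

$$\rho_n=\inf\rho(\mu),\qquad \kappa_n=\inf\,(\Delta_0(\mu)/\Delta(\mu))^{1/n}.$$

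Write $a_n\simeq b_n$ if $a_n/b_n=1+O(\log\log n/\log n)$ as $n\to\infty$. Our answers to (i) and (ii) are

$$\rho_n\simeq\frac{\sqrt{\pi\log n}}{n},\qquad \kappa_n\simeq\frac{\sqrt{8\log n}}{n}.$$

The same construction answers a statistical question. For any $n$ probability measures, there is a channel with $n$ outputs which retains a fraction $\simeq\sqrt{2\pi\log n}/n$ of the total variation distance between every two mixtures of them. This is asymptotically best possible.

We know of no earlier determination of the order of these quantities. Auerbach's lemma gives only $\rho_n\ge1/(4n-3)$ (Proposition 1). Maximizing the determinant over partitions of a finite set is the clustering method of Y. Kong [6]. Channels which keep two or finitely many distributions apart were studied by A. Pensia, V. Jog and P.-L. Loh [10]. Embeddings of $X$ into $\ell_1^m$ with $m$ larger than $n$ were constructed by M. Talagrand [12] and by V. Reis and T. Rothvoss [11], and O. Friedland [4] proved that a symmetric convex body is within Banach–Mazur distance $2n^{2/3}$ of a parallelotope. These results do not answer (i), where there must be exactly $n$ functionals and they must come from a partition of unity. That Euclidean subspaces of $L^1$ obstruct maps of small rank is known from T. Figiel, W. B. Johnson and G. Schechtman [3], and our examples are of that familiar kind. The main work here is the lower estimate for every $\mu$ satisfying (H).

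We borrow the change of density of D. R. Lewis [7] and Gaussian threshold rounding, as used by D. Karger, R. Motwani and M. Sudan [5]. We also follow the plan of J. Bourgain and S. J. Szarek [1] of treating most of a basis accurately and completing it crudely.

In §2 the problem is expressed by dual bases. After some preparations in §3, a biorthogonal system is constructed in §4. Two examples are computed in §5. Problems (i) and (ii) are answered in §6, and mixtures are treated in §7.

## §2. Dual bases

The *dual basis* of a full system $\{\mu_k\}$ is the basis $\{h_j\}$ of $X$ with $\langle h_j,\mu_k\rangle=\delta_{jk}$.

LEMMA 1. *For every full system,*

$$\rho(\{\mu_k\})=\frac1{\max_k\|h_k\|}=\min_{h\in X,\ h\ne0}\frac{\sum_k|\langle h,\mu_k\rangle|}{\|h\|}.$$

PROOF. Every $h\in X$ equals $\sum_k\langle h,\mu_k\rangle h_k$. This gives the second equality, and also

$$z_0+rA(\psi\mu)=\sum_k(1+r\langle h_k,\psi\mu\rangle)A\mu_k.$$

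The coefficients are non-negative for all $|\psi|\le1$ exactly when $r\|h_k\|\le1$ for all $k$. ∎

REMARK 1. In [14], Theorem 13, the multipliers $r_j$ of an optimal measure are found from equations $\sum_jr_j\langle g_j,\mu_k\rangle=b_k$. By Lemma 1, $1/\rho(\{\mu_k\})$ is the norm of the solution map $(b_k)\mapsto\sum r_jg_j$ from $\ell_1^n$ into $L^1(\mu)$. So (i) also asks how stable these equations can be made.

REMARK 2. Since $\langle h_k,\mu\rangle=1$, we have $\rho(\{\mu_k\})\le\max_{h\ne0}|\langle h,\mu\rangle|/\|h\|$. Without (H) this can be arbitrarily small. If $z_0=0$, there is no full system at all, so Lemma 4 of [14] is to be read with $z_0\neq0$.

For a measure $\mu$ of finite energy, condition (H. 2) and Lemma 3 of [14] give $A\nu\ne0$ for all nonzero $\nu\in C[\mu]$. Then $-z_0=tA\nu$ with $t\ge0$ and $\nu\in C[\mu]$ is impossible, because $(\mu+t\nu)/(1+t)\in C[\mu]$. Hence the convex cone generated by $A(C[\mu])$ lies in a half-space, which is (H).

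From now on let $N=n-1$. Fix $f_0\in X$ with $f_0\ge0$ and $\|f_0\|=1$, and put

$$X_0=\{h\in X;\ \langle h,\mu\rangle=0\}.$$

This space has dimension $N$.

LEMMA 2. *Let $\phi_1,\dots,\phi_N\ge0$ and $h_1',\dots,h_N'\in X_0$ satisfy $\sum\phi_k\le1$ and $\langle h_j',\phi_k\mu\rangle=\delta_{jk}$. Then $\mu_k=\phi_k\mu$ $(k\le N)$ and $\mu_n=\mu-\sum_{k\le N}\mu_k$ form a full system. With $p_k=\langle f_0,\mu_k\rangle$, its dual basis is*

$$h_n=f_0-\sum_{k=1}^Np_kh_k',\qquad h_k=h_k'+h_n\quad(k\le N).$$

PROOF. We have $\langle h_n,\mu_k\rangle=0$ for $k\le N$ and $\langle h_n,\mu\rangle=1$, so $\langle h_n,\mu_n\rangle=1$. Also $\langle h_k',\mu_n\rangle=-1$. Thus $\langle h_j,\mu_k\rangle=\delta_{jk}$ for all $j,k\le n$. ∎

The elementary estimate is

PROPOSITION 1. $\rho_n\ge1/(4n-3)$.

PROOF. By Auerbach's lemma and the Hahn–Banach theorem there are $f_k\in X_0$ and functions $\zeta_k$ $(k\le N)$ with $\|f_k\|=1$, $|\zeta_k|\le1$ and $\langle f_j,\zeta_k\mu\rangle=\delta_{jk}$. Apply Lemma 2 to $\phi_k=(1+\zeta_k)/(2N)$ and $h_k'=2Nf_k$. As $p_k\ge0$ and $\sum p_k\le1$, every $\|h_k\|$ is at most $4N+1$. ∎

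## §3. Isotropic random vectors

We write $u\cdot v$ and $|u|$ for the Euclidean inner product and norm, and $\Pi_W$ for the orthogonal projection onto a subspace $W$. The letters $C,c$ denote positive absolute constants whose values may change. The symbols $\mathbf P,\mathbf E$ refer to auxiliary random choices.

The following known results will be used.

PROPOSITION 2 (Lewis [7]). *Every $N$-dimensional subspace of $L^1(\mu)$ has a basis $f_1,\dots,f_N$ such that $f_*=(N^{-1}\sum f_i^2)^{1/2}$ satisfies*

$$\int_{\{f_*>0\}}\frac{f_if_j}{f_*}\,d\mu=\delta_{ij}.$$

PROPOSITION 3 ([13], Chapters 2 and 5; [8], Chapter 11).

(a) *If $S$ is binomial with parameters $m,p$ and $0<a\le1$, then $\mathbf P(S>(1+a)mp)\le2e^{-ca^2mp}$.*

(b) *If $u$ is uniform on the unit sphere of $R^m$ and $\Phi$ is $1$-Lipschitz, then $\mathbf P(\Phi(u)>\mathbf E\Phi(u)+a)\le2e^{-ca^2m}$ for $a>0$.*

(c) *If $\xi,\xi'$ are jointly normal standard variables with correlation $s$, the orthonormal Hermite polynomials satisfy $\mathbf E[H_i(\xi)H_j(\xi')]=\delta_{ij}s^i$.*

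Apply Proposition 2 to $X_0$. Then $P=f_*\mu$ is a probability measure on $\{f_*>0\}$. Denoting its expectation by $E$, we see that $x=(f_1,\dots,f_N)/f_*$ satisfies

$$|x|^2=N,\qquad Ex=0,\qquad E[(v\cdot x)x]=v\quad(v\in R^N).\tag{1}$$

In the rest of this section and in §4, $x$ is any random vector satisfying (1), $N$ exceeds a sufficiently large absolute constant, and $L=\log N$. We write $\|v\|_q$ for the norm of $v\cdot x$ in $L^q(P)$. Thus $\|v\|_1\le\|v\|_2=|v|$. Bessel's inequality gives

$$|E[x\phi]|^2\le E\phi^2.\tag{2}$$

The first lemma turns a tail bound at level $1/N$ into a fourth moment bound for pairs.

LEMMA 3. *Let $y,y'$ be independent copies of a random vector in a Euclidean space $Y$, with $|y|^2\le N$. Let $K\ge1$, and assume that $|v\cdot y|>K|v|$ has probability at most $2/N$ for every $v\in Y$. Then*

$$E(y\cdot y')^4\le208K^4N^2.$$

PROOF. Put $U=(y\cdot y')^2/(4K^2N)$, so that $U\le N/4$. Fix an integer $s$ with $1\le s\le N/4$, and let $a(y)$ be the conditional probability of $U>s$ given $y$. The assumption shows that $a(y)\le2/N$.

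Take further independent copies $y_1,\dots,y_s$ and independent random signs $\sigma_i$, and put $v=\sum\sigma_iy_i$. Given $y$, the event

$$\max_i|y_i\cdot y|>2K\sqrt{sN}$$

has probability $1-(1-a(y))^s\ge sa(y)/2$.

Now condition on $y,y_1,\dots,y_s$. Reversing the sign of a largest term shows that $|v\cdot y|\ge\max_i|y_i\cdot y|$ with probability at least $1/2$. By Markov's inequality, $|v|\le2\sqrt{sN}$ with probability at least $3/4$. Both hold with probability at least $1/4$.

Hence $|v\cdot y|>K|v|$ has probability at least $sEa(y)/8$. Since $v$ is independent of $y$, this probability is at most $2/N$. So $P(U>s)\le16/(sN)$, and

$$EU^2\le1+\sum_{1\le s\le N/4}(2s+1)P(U>s)\le13.\qquad∎$$

The second lemma will supply a small number of missing vectors.

LEMMA 4. *Let $W\subset R^N$ be a subspace of dimension $r\ge1$. There are an orthonormal basis $w_1,\dots,w_r$ of $W$ and functions $\zeta_l\ge0$ such that*

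$$E[x\zeta_l]=w_l,\qquad\sum_l\zeta_l\le C\sqrt{NrL}.$$

PROOF. Since $\|v\|_\infty^2\le N\|v\|_2^2\le N\|v\|_\infty\|v\|_1$, we have $\|v\|_\infty\le N\|v\|_1$. Let $q$ be an even integer in $[L,L+2]$ and $q'$ its conjugate exponent. Then $\|v\|_{q'}\le N^{1/q}\|v\|_1\le e\|v\|_1$, whence

$$|v\cdot w|=|E[(v\cdot x)(w\cdot x)]|\le e\|w\|_q\|v\|_1.$$

By the Hahn–Banach theorem, $w=E[x\zeta]$ for some $\zeta$ with $|\zeta|\le e\|w\|_q$. As $Ex=0$, we may add a constant and obtain $0\le\zeta\le2e\|w\|_q$.

If $w$ is uniform on the unit sphere of $W$, then at every point

$$\mathbf E(w\cdot x)^q=\frac{1\cdot3\cdots(q-1)}{r(r+2)\cdots(r+q-2)}|\Pi_Wx|^q\le(qN/r)^{q/2}.$$

Thus a uniformly random orthonormal basis satisfies $\mathbf E\sum_l\|w_l\|_q\le\sqrt{qNr}$. Choose a basis for which the sum is at most this number. ∎

## §4. A biorthogonal system

All our lower estimates rest on

THEOREM 1. *There are numbers $\lambda=\lambda_N\simeq\sqrt{2\log N}/N$ with the following property. If $N$ is sufficiently large and $x$ satisfies (1), there exist functions $\phi_1,\dots,\phi_N\ge0$ and vectors $v_1,\dots,v_N\in R^N$ such that*

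$$\sum_k\phi_k\le1,\qquad E[(v_j\cdot x)\phi_k]=\lambda\delta_{jk},\tag{3}$$

$$|v_k|\le1+\frac3L,\qquad\|v_k\|_1\le\sqrt{\frac2\pi}+\frac4L,\qquad\|v_j-v_k\|_1\le\frac2{\sqrt\pi}+\frac8L,\tag{4}$$

$$\Big|\sum_kp_kv_k\Big|\le\frac4L\quad\text{whenever }\ 0\le p_k\le\sup\phi_k,\ \ \sum_kp_k\le1.\tag{5}$$

The functions come in three groups. The first uses very little mass and removes the directions in which $x$ has heavy tails. In the remaining directions, Lemma 3 shows that random thresholds behave on average as they would for a Gaussian vector, and these form the second group. A few functions are then discarded and replaced by means of Lemma 4.

Put

$$\varepsilon=L^{-2},\qquad\delta=L^{-10},\qquad p=L^{114}/N.$$

Let $t$ be the number which a standard normal variable exceeds with probability $p$, and let $\tau=e^{-t^2/2}/(p\sqrt{2\pi})$. The usual normal tail bounds give $t\le\tau\le t+1/t$, and hence

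$$\tau\simeq\sqrt{2L}.\tag{6}$$

Define $T\phi=(N/\tau)E[x\phi]$. The *volume* of a finite family of vectors is the square root of its Gram determinant; the empty family has volume $1$. Adjoining a vector multiplies the volume by its distance from the span of the family. Functions are modified on null sets so that their stated bounds hold everywhere.

The first group is given by

LEMMA 5. *There are functions $\psi_1,\dots,\psi_q\ge0$ $(0\le q\le N)$ with $\sum\psi_j\le2\varepsilon$, and a set $B$ with $P(B)\le\delta$, such that*

(a) *each $T\psi_j$ has distance at least $L^3$ from the span of the others;*

(b) *for every $v$ in $Y=\{T\psi_1,\dots,T\psi_q\}^\perp$,*

$$P(\{|v\cdot x|>L^{16}|v|\}\setminus B)\le2/N.$$

PROOF. Call a family $\psi_1,\dots,\psi_q\ge0$ with $0\le q\le N$ admissible if $\sum\psi_j\le2\varepsilon$ and $E\psi_j\le\varepsilon\delta/N$ for each $j$. Choose an admissible family for which $L^{-3q}$ times the volume of $\{T\psi_j\}$ is largest. It exists by weak compactness in $L^2(P)$, and the maximum is at least $1$. Comparison with its subfamilies gives (a).

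Put $B=\{\sum\psi_j>\varepsilon\}$. Markov's inequality gives $P(B)\le\delta$. If (b) fails, then $q<N$ and there is a unit vector $v\in Y$ such that $M=\{v\cdot x>L^{16}\}\setminus B$ has $P(M)>1/N$. The function

$$\psi=\frac{\varepsilon\delta}{NP(M)}1_M$$

is at most $\varepsilon$ and vanishes on $B$, so adjoining it preserves admissibility. But $v\cdot T\psi\ge L^4/\tau>L^3$, contrary to maximality. ∎

Keep $B$ and $Y$ fixed and put $m=\dim Y=N-q$. The second group is given by

LEMMA 6. *There are an orthonormal basis $u_1,\dots,u_m$ of $Y$ and functions $\chi_1,\dots,\chi_m$ such that*

$$0\le\chi_k\le\varepsilon,\qquad\sum_k\chi_k\le1+\varepsilon,\qquad\sum_k|T\chi_k-u_k|^2\le C\delta N.\tag{7}$$

*If $m\le\delta N$, all $\chi_k$ vanish. If $m>\delta N$, then for all $k$ and $j\neq k$*

$$\|u_k\|_1\le\sqrt{2/\pi}+1/L,\qquad\|(u_j-u_k)/\sqrt2\|_1\le\sqrt{2/\pi}+1/L.\tag{8}$$

PROOF. If $m\le\delta N$, any orthonormal basis will do. Assume $m>\delta N$. Put

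$$\Omega_0=\{|\Pi_Yx|^2\ge\delta N\}\setminus B,\qquad y=1_{\Omega_0}\Pi_Yx.$$

Write $y=\sqrt N\,b\,\theta$, where $0\le b\le1$ and $\theta$ is a unit vector of $Y$, a fixed one outside $\Omega_0$. Let primes denote values at a second, independent point, and put $s=\theta\cdot\theta'$. By Lemma 5 (b) and Lemma 3,

$$E[bb's^4]\le(\delta N)^{-4}E(y\cdot y')^4\le CL^{104}N^{-2}.\tag{9}$$

The function $F=p^{-1}1_{(t,\infty)}$ has the Hermite expansion

$$F(\xi)=1+\tau\xi+F_2(\xi),\qquad F_2=\sum_{i\ge2}\alpha_iH_i.$$

Integration by parts gives $\alpha_2=t\tau/\sqrt2$ and $\alpha_3=(t^2-1)\tau/\sqrt6$, and Parseval's identity gives $\sum\alpha_i^2\le1/p$. Therefore

$$\Big|\sum_{i\ge2}\alpha_i^2s^i\Big|\le CL^3s^2+s^4/p.\tag{10}$$

Choose a uniformly random orthonormal basis $\{u_k\}$ of $Y$ and an independent variable $\Lambda\ge0$ whose square is chi-square with $m$ degrees of freedom. Put $\gamma_k=\Lambda u_k$. Each $\gamma_k$ is a standard Gaussian vector of $Y$. Moreover, for a fixed unit vector $\theta\in Y$, the $m$ numbers $\gamma_k\cdot\theta$ are independent and standard normal, since $(u_k\cdot\theta)_k$ is uniform on the unit sphere of $R^m$. Define

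$$\tilde\chi_k=(Nm)^{-1/2}\,[1-b+bF(\gamma_k\cdot\theta)].$$

Then $0\le\tilde\chi_k\le(Nm)^{-1/2}/p\le\varepsilon$. From (1) and the expansion of $F$ we obtain

$$T\tilde\chi_k-u_k=\Big(\frac\Lambda{\sqrt m}-1\Big)u_k-\frac\Lambda{\sqrt m}\,\eta_k+\frac1\tau\sqrt{\frac Nm}\,\eta_k^*,\tag{11}$$

where

$$\eta_k=E[x(u_k\cdot x)(1-1_{\Omega_0})],\qquad\eta_k^*=E[x\,b\,F_2(\gamma_k\cdot\theta)].$$

We estimate the three terms in turn. First,

$$\mathbf E(\Lambda-\sqrt m)^2\le\mathbf E(\Lambda^2-m)^2/m=2.\tag{12}$$

Secondly, (2) gives for every choice of the basis

$$\sum_k|\eta_k|^2\le E[|\Pi_Yx|^2(1-1_{\Omega_0})]\le NP(B)+\delta N\le2\delta N.$$

Thirdly, $E(x\cdot x')^2=N$ and $|x\cdot x'|\le N$. So Proposition 3 (c), (9), (10) and the Schwarz inequality yield

$$\begin{aligned}\mathbf E|\eta_k^*|^2&=E\Big[(x\cdot x')\,bb'\sum_{i\ge2}\alpha_i^2s^i\Big]\\&\le CL^3\sqrt N\,(E[bb's^4])^{1/2}+\frac Np\,E[bb's^4]\\&\le CL^{55}N^{-1/2}+CL^{-10}\le C\delta.\end{aligned}$$

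Inserting these bounds in (11), we get $\mathbf E\sum_k|T\tilde\chi_k-u_k|^2\le C\delta N$.

Next we enforce the bound on the sum. At each fixed point,

$$\sum_k\tilde\chi_k=\sqrt{m/N}\,\Big[1-b+b\,\frac S{mp}\Big],$$

where $S$ is binomial with parameters $m,p$. Let $M$ be the random set where this sum exceeds $1+\varepsilon$. Since $\varepsilon^2mp\ge L^{100}$, Proposition 3 (a) gives $\mathbf EP(M)\le N^{-3}$. Put $\chi_k=(1-1_M)\tilde\chi_k$. By (2),

$$\mathbf E\sum_k|T\chi_k-T\tilde\chi_k|^2\le N^3\,\mathbf EP(M)\le1.$$

By Markov's inequality, (7) holds with probability at least $1/2$ for a suitable $C$.

Finally, $u\mapsto\|u\|_1$ is $1$-Lipschitz. By (12), its mean on the unit sphere of $Y$ is

$$\sqrt{\frac2\pi}\,\frac{E|\Pi_Yx|}{\mathbf E\Lambda}\le\sqrt{\frac2\pi}\,\frac{\sqrt m}{\sqrt m-\sqrt2}\le\sqrt{\frac2\pi}+\frac1{2L}.$$

Each of the at most $N^2$ vectors in (8) is uniform on that sphere. By Proposition 3 (b), (8) fails with probability at most $2N^2e^{-cm/L^2}<1/2$. Hence some choice satisfies both (7) and (8). ∎

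PROOF OF THEOREM 1. Consider the family of $N$ vectors

$$c_j=T\psi_j/L\quad(j\le q),\qquad T\chi_k/(1-\varepsilon)\quad(k\le m),$$

and select a subfamily of largest volume. It is linearly independent. Let $W_0$ be the orthogonal complement of its span. Then $r_0=\dim W_0$ is the number of vectors not selected. By maximality, each selected vector has distance at least $1$ from the span of the other selected vectors, and each unselected vector has a projection on $W_0$ of length at most $1$.

We claim that $r_0$ is small. Let $\{c_j^*\}$ be the basis of $Y^\perp$ dual to $\{c_j\}$. Lemma 5 (a) gives $|c_j^*|\le\varepsilon$. At most $r_0$ of the vectors $\Pi_{W_0}c_j$ are nonzero, so

$$\operatorname{tr}(\Pi_{W_0}\Pi_{Y^\perp})=\sum_j(\Pi_{W_0}c_j)\cdot c_j^*\le\varepsilon r_0.$$

It follows that

$$\sum_k|\Pi_{W_0}u_k|^2=\operatorname{tr}(\Pi_{W_0}\Pi_Y)\ge(1-\varepsilon)r_0.$$

On the other hand, $\sum_k|\Pi_{W_0}T\chi_k|^2\le(1-\varepsilon)^2r_0$. The triangle inequality and (7) give

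$$\big(\sqrt{1-\varepsilon}-(1-\varepsilon)\big)\sqrt{r_0}\le\sqrt{C\delta N}.$$

The first factor is at least $\varepsilon/3$. Hence $r_0\le C\delta N/\varepsilon^2=CNL^{-6}$.

From the selected vectors, discard also those belonging to a function $\chi_k$ with $|T\chi_k-u_k|>\varepsilon$. By (7) there are at most $CNL^{-6}$ of them. If $m\le\delta N$, no $\chi_k$ is retained, so (8) holds for the retained indices in either case.

The orthogonal complement $W$ of the retained vectors has dimension $r\le CNL^{-6}$. If $r>0$, apply Lemma 4 to $W$ and put $\zeta_l'=(L\tau/N)\zeta_l$. Then

$$T\zeta_l'=Lw_l,\qquad\sum_l\zeta_l'\le CL\tau\sqrt{rL/N}\le C/L.$$

The retained $\psi_j$, the retained $\chi_k$ and the $\zeta_l'$ are $N$ non-negative functions whose sum is at most $1+C_0/L$, where $C_0$ is an absolute constant. Their images under $T$ form a basis of $R^N$. Let $v_1,\dots,v_N$ be its dual basis, and let $\phi_1,\dots,\phi_N$ be these functions divided by $1+C_0/L$. Then (3) holds with

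$$\lambda=\frac{\tau}{N(1+C_0/L)},$$

which has the required size by (6).

The length of a dual vector is the reciprocal of the distance of the corresponding basis vector from the span of the others. For retained vectors, discarding did not decrease these distances, and adjoining the orthogonal vectors $Lw_l$ did not change them. Thus the dual vectors belonging to a $\psi_j$ or a $\zeta_l'$ have length at most $1/L$. The dual vector $v$ belonging to a retained $\chi_k$ satisfies

$$|v|\le\frac1{1-\varepsilon},\qquad v\cdot u_k=1-v\cdot(T\chi_k-u_k)\ge1-\frac\varepsilon{1-\varepsilon},$$

so that $|v-u_k|^2\le9\varepsilon$.

After renumbering, we therefore have $|v_k-\bar u_k|\le3/L$ for all $k\le N$. Here $\bar u_k$ is the corresponding member of the orthonormal basis if $\phi_k$ comes from the second group, and $\bar u_k=0$ otherwise. Now (4) follows from (8). For the second group $\sup\phi_k\le\varepsilon$. Hence the numbers $p_k$ in (5) satisfy $|\sum p_k\bar u_k|^2\le\varepsilon\sum p_k\le L^{-2}$, and (5) follows. ∎

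## §5. Two examples

In this section $\mu$ is a symmetric probability measure on $R^N$, the functions $g_k$ are $1,x_1,\dots,x_N$, and

$$\int e^{v\cdot x}\,d\mu\le e^{|v|^2/2}\quad(v\in R^N).\tag{13}$$

Condition (H) is satisfied. Put $\beta(s)=s\sqrt{2\log(1/s)}$ and $\beta(0)=0$. This function increases on $[0,1/2]$. For measures $\mu_k\in C[\mu]$, write $m_k=\mu_k(R^N)$ and $a_k=\int x\,d\mu_k$. We recall a standard estimate.

LEMMA 7. $|a_k|\le\beta(m_k)$.

PROOF. We may assume $m_k>0$. Jensen's inequality and (13) give $\exp(v\cdot a_k/m_k)\le m_k^{-1}e^{|v|^2/2}$. Take $v=a_k/m_k$. ∎

EXAMPLE 1. Let $\mu$ be uniform on the sphere $|x|=\sqrt N$. A standard Gaussian vector is distributed as $\Lambda x/\sqrt N$, where $\Lambda\ge0$ is independent of $x$ and $\mathbf E\Lambda^2=N$. Comparison of even moments gives (13), and comparison of first absolute moments gives

$$\|v\cdot x\|\ge\sqrt{2/\pi}\,|v|.\tag{14}$$

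Let $\{\mu_k\}$ be a full system and choose $k$ with $m_k\le1/n$. Since $\langle h_k,\mu\rangle=1$, we have $h_k=1+v\cdot x$ for some $v$. From $1=\langle h_k,\mu_k\rangle=m_k+v\cdot a_k$ and Lemma 7,

$$|v|\ge\frac{1-1/n}{\beta(1/n)}=\frac N{\sqrt{2\log n}}.$$

By symmetry $\|h_k\|\ge\|v\cdot x\|$. Thus (14) and Lemma 1 give

$$\rho(\mu)\le\sqrt{\pi\log n}/N.\tag{15}$$

EXAMPLE 2. Let $\mu$ be uniform on $\{-1,1\}^N$. Then (13) follows from $\cosh s\le e^{s^2/2}$. The measure $\mu$ and its restrictions to the $N$ sets $\{x_i=1\}$ form a system of components with determinant $2^{-N}$.

For a full system, adding the other columns to the last turns it into $(1,0,\dots,0)$. So the absolute value of the determinant is at most $\prod_{k\le N}|a_k|$. By Lemma 7 and the Schwarz inequality,

$$\sum_{k=1}^n|a_k|\le\Big(2\sum_{k=1}^nm_k\log\frac1{m_k}\Big)^{1/2}\le\sqrt{2\log n}.$$

The inequality of the arithmetic and geometric means now gives

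$$\Delta_0(\mu)/\Delta(\mu)\le\big(\sqrt{8\log n}/N\big)^N.\tag{16}$$

## §6. The cone and the determinant

Let $(\Omega,\mu,\{g_k\})$ satisfy (H), with $n$ large. Define $f_1,\dots,f_N$, $f_*$ and $x$ from $X_0$ as in §3. Take $\phi_k$ and $v_k$ from Theorem 1, and put

$$h_k'=\lambda^{-1}f_*\,(v_k\cdot x)\in X_0,$$

where $\phi_k$ and $h_k'$ are taken to be $0$ on $\{f_*=0\}$. By (3), Lemma 2 applies. We call the resulting full system $\{\mu_k^*\}$. This one system gives the lower estimates in all three theorems below.

The answer to problem (i) is

THEOREM 2. *For all sufficiently large $n$, every $(\Omega,\mu,\{g_k\})$ satisfying* (H) *has a full system $\{\mu_k^*\}$ with*

$$z_0+\Big(1-C\,\frac{\log\log n}{\log n}\Big)\frac{\sqrt{\pi\log n}}n\,Z\ \subset\ D(z_0;\{\mu_k^*\}).$$

*For every $n\ge2$ we have $\rho_n\le\sqrt{\pi\log n}/(n-1)$. Consequently $\rho_n\simeq\sqrt{\pi\log n}/n$.*

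PROOF. Since $f_0\mu$ is a probability measure, the numbers $p_k=\langle f_0,\phi_k\mu\rangle$ satisfy the conditions in (5). Hence

$$\|h_n\|\le1+\lambda^{-1}\Big|\sum_kp_kv_k\Big|\le1+\frac4{\lambda L}\le\frac5{\lambda L}.$$

As $\|h_k'\|=\lambda^{-1}\|v_k\|_1$, Lemma 2 and (4) give

$$\max_{k\le n}\|h_k\|\le\lambda^{-1}\big(\sqrt{2/\pi}+9/L\big).$$

The inclusion follows from Lemma 1, because $\lambda\sqrt{\pi/2}\simeq\sqrt{\pi\log n}/n$. The upper bound is (15). ∎

The answer to problem (ii) is

THEOREM 3. *The infimum $\kappa_n$ of $(\Delta_0(\mu)/\Delta(\mu))^{1/n}$ under condition* (H) *satisfies $\kappa_n\simeq\sqrt{8\log n}/n$.*

PROOF. The ratio $\Delta_0/\Delta$ does not depend on the basis of $X$, so we use $f_0,f_1,\dots,f_N$. Then

$$A(\phi\mu)=(\langle f_0,\phi\mu\rangle,\ E[x\phi]),\qquad z_0=(1,0,\dots,0).$$

For $0\le\phi\le1$, the first coordinate lies in $[0,1]$, and $|E[x\phi]|=|E[x(\phi-1/2)]|\le1/2$ by (2). Expansion along the first row and Hadamard's inequality give $\Delta(\mu)\le n2^{-N}$.

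In the determinant of $\{\mu_k^*\}$ we may replace the last column by $z_0$. By (3), (4) and Hadamard's inequality,

$$\Delta_0(\mu)\ge|\det(E[x\phi_1],\dots,E[x\phi_N])|=\frac{\lambda^N}{|\det(v_1,\dots,v_N)|}\ge\Big(\frac\lambda{1+3/L}\Big)^N.$$

Together with (16), this yields

$$n^{-1/n}\Big(\frac{2\lambda}{1+3/L}\Big)^{N/n}\le\kappa_n\le\Big(\frac{\sqrt{8\log n}}N\Big)^{N/n}.$$

Both sides are $\simeq\sqrt{8\log n}/n$. ∎

REMARK 3. The examples in §5 consist of continuous functions on compact sets, with $g_1=1$. So Theorems 2 and 3 remain sharp in the setting of [14], §§9–10.

REMARK 4. If $\mu$ has no atoms, every full system has the same vectors $A\mu_k$ as the restrictions of $\mu$ to the sets of some measurable partition [2]. In that case the lower estimates are achieved by partitions of $\Omega$ into $n$ sets.

## §7. The case of probability measures

Let $\nu_1,\dots,\nu_n$ be probability measures on a measurable space. A *channel with $n$ outputs* is a family of measurable functions $\phi_1,\dots,\phi_n\ge0$ with sum $1$. We say that it *retains the fraction $s$* $(0\le s\le1)$ if

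$$\sum_{k=1}^n\Big|\int\phi_k\,d(\nu-\nu')\Big|\ge s\,|\nu-\nu'|(\Omega)$$

for all convex combinations $\nu,\nu'$ of $\nu_1,\dots,\nu_n$. When the $\nu_j$ are linearly independent, $n$ is the least number of outputs with which all these mixtures can be distinguished. Let $s_n$ be the supremum of the numbers $s$ such that any $n$ probability measures admit a channel with $n$ outputs retaining the fraction $s$.

THEOREM 4. $s_n\simeq\sqrt{2\pi\log n}/n$.

PROOF. Put $\mu=\sum\nu_j$, and let $X$ be the span of the densities of the $\nu_j$. If $\dim X<n$, adjoin new atoms to $\Omega$ and their indicator functions to $X$; a channel on the larger space restricts to one on $\Omega$. So we may assume $\dim X=n$. Condition (H) holds.

Use the channel $\phi_1,\dots,\phi_N,1-\sum\phi_k$ which defines $\{\mu_k^*\}$. With $h_n'=0$, Lemma 2 and (4) give

$$\|h_j-h_k\|=\|h_j'-h_k'\|\le\lambda^{-1}(2/\sqrt\pi+8/L)\qquad(j,k\le n).$$

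The density $h$ of $\nu-\nu'$ is $\sum t_kh_k$, where $t_k=\langle h,\mu_k^*\rangle$ and $\sum t_k=0$. It is therefore a non-negative combination of the differences $h_j-h_k$ with total weight $\frac12\sum|t_k|$. Thus

$$\|h\|\le\lambda^{-1}(1/\sqrt\pi+4/L)\sum_k|t_k|.$$

Since $\lambda\sqrt\pi\simeq\sqrt{2\pi\log n}/n$, this is the lower estimate.

For the upper estimate, take $\mu$ from Example 1 and put $\nu_j=(1+x_j/\sqrt N)\mu$ for $j\le N$ and $\nu_n=\mu$. Every measure $(v\cdot x)\mu$ is a multiple of a difference of two mixtures. Suppose that a channel $\{\phi_k\}$ retains a fraction $s>0$, and put $\mu_k=\phi_k\mu$. In the notation of §5, (14) gives

$$\sum_k|v\cdot a_k|\ge s\sqrt{2/\pi}\,|v|\qquad(v\in R^N).\tag{17}$$

So $v\mapsto(v\cdot a_k)_k$ is a bijection of $R^N$ onto the hyperplane of $R^n$ on which the coordinates sum to $0$. Given $i\ne j$, choose $v$ with $v\cdot a_i=1$, $v\cdot a_j=-1$ and all other products $0$. Then $|v|\ge2/|a_i-a_j|$, and (17) yields

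$$s\le\sqrt{\pi/2}\,|a_i-a_j|.$$

Let $n$ be large, let $l=\lceil\sqrt n\rceil$, and consider the $l$ indices with the smallest masses $m_k$. Each has $m_k\le1/(n-l+1)$, so Lemma 7 gives $|a_k|\le\beta_0=\sqrt{2\log n}/(n-l+1)$. Summing over these indices,

$$\sum_{i,j}|a_i-a_j|^2\le2l\sum_k|a_k|^2\le2l^2\beta_0^2.$$

Hence $|a_i-a_j|^2\le2\beta_0^2\,l/(l-1)$ for some $i\ne j$, and

$$s\le\sqrt{\frac l{l-1}}\;\frac{\sqrt{2\pi\log n}}{n-l+1}=\big(1+O(n^{-1/2})\big)\frac{\sqrt{2\pi\log n}}n.\qquad∎$$

REMARK 5. The powers of $L$ in §4 were not optimized, and the lower estimates of Theorems 2–4 are proved only for very large $n$. Proposition 1, (15) and (16) hold for every $n\ge2$. We have not determined the exact constants for fixed $n$.
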